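\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Bounding the Regret of LinUCB with Prior Causal Bounds:\\ An Elementary Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the regret bound of Huang and Wu for LinUCB-PCB, a linear bandit algorithm that clips its indices at causal bounds obtained from biased offline data. The existing proof rests on a self-normalized inequality for vector-valued martingales. We replace that inequality by one completed square: in each round, we compare the ridge estimate with the estimate that a reward of $1/2$ would have produced. Hoeffding's lemma then controls the estimation error. We obtain the stated bound for every regularization parameter and every confidence level, both with high probability and in expectation, whereas the original argument yields only the former. With one scalar Gaussian integral, the high-probability proof also covers unbounded sub-Gaussian noise.
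\end{abstract}

\section{Introduction}

Contextual bandits model tasks such as recommendation, in which an agent observes a user, selects an item and receives a reward. Logged data can shorten the exploration that such tasks require, but confounding and selection bias may leave the mean rewards unidentified. \citet{HW} therefore extract an interval for each mean reward from the log, and clip the LinUCB index at its upper end. Their main regret result, Theorem 5, bounds the expected regret of this algorithm, LinUCB-PCB, by
\begin{equation}\label{eq:target}
2\alpha\sqrt{2T\gamma},\qquad
\gamma=d\log\Big(1+\frac{TL^2}{d\lambda}\Big),\qquad
\alpha=\sqrt{\lambda}\,M+\sqrt{2\log(1/\delta)+\gamma}.
\end{equation}
Here $T$ is the horizon, $d$ the dimension, $\lambda$ the ridge penalty, $\delta$ a confidence parameter and $M$ a bound on the norm of the unknown coefficient. The offline data enter through $L$, the largest feature norm among the arms that the causal bounds do not rule out.

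Their proof imports four lemmas from the analysis of \citet{APS11} and its textbook treatment \citep{LS}. The difficulty lies in the confidence ellipsoid. To establish it, one builds a supermartingale for every direction in $\mathbb{R}^d$, averages this family against a Gaussian measure, evaluates the $d$-dimensional integral, and then bounds the ridge bias separately. The regret bound that follows holds with probability $1-\delta$. The usual passage to expectations adds a term $\delta T$, which is absent from \eqref{eq:target}.

We show that, in the reward model of the theorem, one direction per round is enough. Our contributions are the following: 1) we control noise and bias together by a completed square and Hoeffding's lemma, with no mixture, covering or variance estimate; 2) we deduce \eqref{eq:target}, including the claim about expected regret, by a single induction that also justifies the restricted definition of $L$; and 3) we extend the high-probability bound to the sub-Gaussian noise and varying widths allowed in the appendix of \citet{HW}.

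\section{Background}

We write $\|\x\|_A^2=\x^\top A\x$ for a positive definite matrix $A$. Logarithms are natural.

\begin{definition}[Linear Contextual Bandit]\label{def:model}
Each arm $a$ in a finite set has, in each context $c$, a known feature vector $\x_{a,c}\in\mathbb{R}^d$ and mean reward $\mu_{a,c}=\langle\bt,\x_{a,c}\rangle$, where $\|\bt\|_2\le M$. In round $t$ the agent observes $c_t$, pulls $a_t$ and receives $Y_t=\langle\bt,\x_t\rangle+\eta_t$, where $\x_t=\x_{a_t,c_t}$. The noise satisfies $\E[\eta_t\mid\F_{t-1}]=0$, where $\F_{t-1}$ contains the first $t-1$ rounds together with $c_t$ and $a_t$. The model has \emph{bounded rewards} if all $Y_t$ and all $\mu_{a,c}$ lie in $[0,1]$.
\end{definition}

The model of \citet{HW} has Bernoulli rewards, which are bounded. Contexts may depend arbitrarily on the past. With $\mu_c^*=\max_a\mu_{a,c}$, the regret is
\[
R_T=\sum_{t=1}^T r_t,\qquad r_t=\mu^*_{c_t}-\mu_{a_t,c_t}.
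\]

\noindent\textbf{Prior Causal Bounds} are inputs to the online problem. We use only their upper ends, which are fixed numbers $U_{a,c}\ge\mu_{a,c}$. Call a pair $(a,c)$ \emph{admissible} if $U_{a,c}\ge\mu_c^*$, and let $L<\infty$ be the supremum of $\|\x_{a,c}\|_2$ over admissible pairs. Optimal arms are always admissible. The agent does not know which pairs are admissible, and the other pairs may have arbitrarily long feature vectors.

\medskip
\noindent\textbf{Scalar Inequalities.} We use two textbook facts from probability; see \citet{LS}. \emph{Hoeffding's lemma} states that a random variable $Y\in[0,1]$ satisfies $\E e^{u(Y-\E Y)}\le e^{u^2/8}$ for all real $u$. \emph{Ville's inequality} states that a nonnegative supermartingale with $Z_0=1$ satisfies $P(\max_{t\le T}Z_t\ge1/p)\le p$ for $p\in(0,1)$.

\section{Related Works}

\noindent\textbf{Confidence Bounds for Linear Bandits.}
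\citet{DHK} tracked the squared estimation error round by round, as we do. They controlled it with Freedman's inequality and a stopped variance process, which leads to a larger radius than \eqref{eq:target} permits. \citet{APS11} obtained the radius in \eqref{eq:target} by the method of mixtures \citep{PKL}. \citet{FRKP} sharpened it, with noise and bias under a single square root, by a Gaussian mixture over predictions. \citet{CFKN} and \citet{KKMM} gave general frameworks based on online prediction and likelihood mixing. \citet{Janz} proved a variance-sensitive bound for bounded increments through a one-step supermartingale estimate and an interpolation of covariances. Our proof for bounded rewards needs neither a mixing distribution nor a variance process.

\medskip
\noindent\textbf{Online Regression and Concentration.}
The work closest to ours derives concentration from online regression. Our one-step inequality is the one behind the forecaster of \citet{Vovk} and \citet{AW}. \citet{Orabona} describes that forecaster as guessing the label $0$, and \citet{JC} allow other guesses. The scalar martingale that we use appears in the online-to-confidence-set conversion of \citet{APS12}. \citet{JK} build confidence sets from a regret identity for online ridge regression, and \citet{CQRZ} describe the link between the Vovk--Azoury--Warmuth forecaster and self-normalized bounds. We claim none of these ideas. Our observation is that the guess $1/2$, made only in the analysis, certifies the width in \eqref{eq:target} for the ordinary ridge estimate in a few lines. It also leaves enough room to pay for the failure event.

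\medskip
\noindent\textbf{Causal Bounds in Bandit Learning.}
\citet{ZB} clipped the indices of a multi-armed bandit algorithm at causal bounds and used them to exclude arms. \citet{HW} treat linear contextual bandits with confounded and selection biased offline data. We reprove their exclusion argument, and the standard optimism and determinant steps of \citet{DHK} and \citet{APS11}, in Lemmas \ref{lem:lev} and \ref{lem:opt}.

\section{Algorithm Framework}

Fix $T\ge1$, $\lambda>0$ and $\delta\in(0,1)$, and take $\gamma$ and $\alpha$ from \eqref{eq:target}. LinUCB-PCB maintains
\[
A_t=\lambda I+\sum_{i\le t}\x_i\x_i^\top,\qquad
\bb_t=\sum_{i\le t}Y_i\x_i,\qquad
\hat\bt_t=A_t^{-1}\bb_t .
\]
In round $t$ it pulls any arm that maximizes the clipped index
\begin{equation}\label{eq:index}
\min\Big\{\langle\hat\bt_{t-1},\x_{a,c_t}\rangle+\alpha\|\x_{a,c_t}\|_{A_{t-1}^{-1}},\ U_{a,c_t}\Big\}.
\end{equation}
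The width $\alpha$ and the single matrix $A_t$ are those used in the proof of \citet{HW}. Their pseudo-code keeps one matrix per arm, a variant that we treat in Appendix \ref{app:scope}.

The analysis follows the squared estimation error, the leverage of the current pull, and the total leverage:
\[
V_t=\|\hat\bt_t-\bt\|_{A_t}^2,\qquad
h_t=\|\x_t\|_{A_t^{-1}}^2,\qquad
H_t=\sum_{i\le t}h_i .
\]
Both $A_t$ and $h_t$ are determined before $Y_t$ is revealed. The ridge bias enters only through the initial value $V_0=\lambda\|\bt\|_2^2\le\lambda M^2$.

\section{Deriving Confidence Bounds under Bounded Rewards}

This section contains the entire concentration argument. Let $\bs_t=\bb_t-A_t\bt$, so that $V_t=\|\bs_t\|^2_{A_t^{-1}}$ and $\bs_t=\bs_{t-1}+\eta_t\x_t$. For any vector $\bv$, completing the square gives
\[
V_t=2\langle\bv,\bs_t\rangle-\|\bv\|_{A_t}^2+\|\bs_t-A_t\bv\|_{A_t^{-1}}^2 .
\]
Subtract the same identity at time $t-1$, whose last term is nonnegative. With $z=\langle\bv,\x_t\rangle$, we obtain
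\begin{equation}\label{eq:step}
V_t-V_{t-1}\le 2\eta_t z-z^2+\|\bs_t-A_t\bv\|_{A_t^{-1}}^2 .
\end{equation}

Now let $\bv$ be the error that the estimate would have if $Y_t$ were $1/2$:
\[
\bv=A_t^{-1}\big(\bb_{t-1}+\tfrac12\x_t\big)-\bt .
\]
Then $\bs_t-A_t\bv=(Y_t-\frac12)\x_t$, so the last term in \eqref{eq:step} is at most $h_t/4$. Moreover, $z$ is $\F_{t-1}$-measurable. Hoeffding's lemma, applied conditionally with $u=4z$, gives
\[
\E\big[e^{2(V_t-V_{t-1})-h_t/2}\,\big|\,\F_{t-1}\big]
\le\E\big[e^{4\eta_t z-2z^2}\,\big|\,\F_{t-1}\big]\le1 .
\]
Hence $\exp(2(V_t-V_0)-H_t/2)$ is a nonnegative supermartingale starting at one. Ville's inequality yields the following lemma.

\begin{lemma}[Confidence Bound]\label{lem:conf}
With bounded rewards, for any policy and any $p\in(0,1)$, with probability at least $1-p$,
\[
V_t\le\lambda M^2+\tfrac14H_t+\tfrac12\log(1/p)\qquad\text{for all }0\le t\le T.
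\]
\end{lemma}

The lemma assumes nothing about feature norms. We may therefore apply it before knowing that the algorithm pulls only admissible arms.

\section{Regret Analysis with Prior Causal Bounds}

We now state Theorem 5 of \citet{HW}, together with its high-probability form. The proofs of Theorems \ref{thm:main} and \ref{thm:sg} are in Appendices \ref{app:main} and \ref{app:sg}.

\begin{theorem}[Regret of LinUCB-PCB]\label{thm:main}
With bounded rewards, for every $\lambda>0$ and $\delta\in(0,1)$,
\[
\E[R_T]\le
2\sqrt{2Td\log\Big(1+\frac{TL^2}{d\lambda}\Big)}
\left(\sqrt\lambda M+\sqrt{2\log\frac1\delta+d\log\Big(1+\frac{TL^2}{d\lambda}\Big)}\right).
\]
Moreover, with probability at least $1-\delta^4e^{-3\gamma/2}\ge1-\delta$, every pulled pair is admissible and $R_T$ itself satisfies the same bound.
\end{theorem}

The bound holds in expectation because $\alpha^2$ includes a full $\gamma$, while Lemma \ref{lem:conf} charges only $H_t/4\le\gamma/4$. The remaining $3\gamma/4$ makes failure so unlikely that its cost fits inside the stated constant.

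\medskip
\noindent\textbf{Extension.} The appendix of \citet{HW} argues for a high-probability bound with sub-Gaussian noise and widths that vary over time. The next theorem covers that setting.

\begin{theorem}[Regret under Sub-Gaussian Noise]\label{thm:sg}
In place of bounded rewards, assume that $\E[e^{u\eta_t}\mid\F_{t-1}]\le e^{u^2/2}$ for all real $u$, and that $\mu_c^*-\mu_{a,c}\le2\alpha$ for admissible pairs. Run \eqref{eq:index} with widths $\alpha_t\ge0$, determined by the past, such that
\begin{equation}\label{eq:width}
\lambda M^2+2\log(1/\delta)+\log\det(A_{t-1}/\lambda)\le\alpha_t^2\le\alpha^2
\end{equation}
whenever the first $t-1$ pulls were admissible. Then, with probability at least $1-\delta$, every pulled pair is admissible and $R_T\le2\alpha\sqrt{2T\gamma}$.
\end{theorem}

The gap condition follows from the assumptions of the original proof. Lemma 3 of \citet{HW} requires $\lambda\ge L^2$, and then admissible gaps are at most $2ML\le2\alpha$. The condition also holds if the means lie in $[0,1]$ and $\alpha\ge1$. By Lemma \ref{lem:lev} below, \eqref{eq:width} is satisfied by $\alpha_t=\alpha$. It is also satisfied by the usual width $\alpha_t=\sqrt\lambda M+\sqrt{2\log(1/\delta)+\log\det(A_{t-1}/\lambda)}$, which can be computed without knowing $L$.

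\section{Conclusion}

We have proved the regret bound of LinUCB-PCB from two scalar inequalities and elementary linear algebra. Comparing each ridge update with the update for a reward of $1/2$ replaces the vector-valued concentration theory on which the bound rested. The same comparison supplies the margin needed for the statement about expected regret. For unbounded noise, where we prove the high-probability bound, a one-dimensional Gaussian integral remains.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We need two deterministic lemmas. Neither uses bounded rewards.

\begin{lemma}[Total Leverage]\label{lem:lev}
We have $0\le h_t<1$ and $\|\x_t\|^2_{A_{t-1}^{-1}}=h_t/(1-h_t)$. If $t\le T$ and the first $t$ pulls are admissible, then $H_t\le\log\det(A_t/\lambda)\le\gamma$.
\end{lemma}

\begin{proof}
The rank-one identity $\det(A\pm\x\x^\top)=(1\pm\|\x\|^2_{A^{-1}})\det A$ gives
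\begin{equation}\label{eq:det}
1-h_t=\frac{\det A_{t-1}}{\det A_t}=\frac{1}{1+\|\x_t\|^2_{A_{t-1}^{-1}}},
\end{equation}
which proves the first two claims. For admissible pulls, $\operatorname{tr}A_t\le d\lambda+TL^2$. Telescoping and applying the AM--GM inequality to the eigenvalues of $A_t$, we get
\[
H_t\le-\sum_{i\le t}\log(1-h_i)=\log\det(A_t/\lambda)\le d\log\frac{\operatorname{tr}A_t}{d\lambda}\le\gamma.\qedhere
\]
\end{proof}

\begin{lemma}[Optimism]\label{lem:opt}
If $V_{t-1}\le\alpha^2$, then $(a_t,c_t)$ is admissible and $r_t^2\le(4\alpha^2+r_t^2)h_t$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $|\langle\hat\bt_{t-1}-\bt,\x\rangle|\le\alpha\|\x\|_{A_{t-1}^{-1}}$ for all $\x$. Thus an optimal arm has index \eqref{eq:index} at least $\mu^*_{c_t}$, and so does $a_t$. The two entries of the minimum give
\[
\mu^*_{c_t}\le\mu_{a_t,c_t}+2\alpha\|\x_t\|_{A_{t-1}^{-1}}
\qquad\text{and}\qquad
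\mu^*_{c_t}\le U_{a_t,c_t}.
\]
By Lemma \ref{lem:lev}, the first implies $(1-h_t)r_t^2\le4\alpha^2h_t$. The second is admissibility.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $B=\alpha\sqrt{T\gamma}$, so that the claimed bound is $\sqrt8\,B$. Let $\mathcal E$ be the event of Lemma \ref{lem:conf} with $p=\delta^4e^{-3\gamma/2}$. On $\mathcal E$, if the first $t-1$ pulls are admissible, then $H_{t-1}\le\gamma$ and
\[
V_{t-1}\le\lambda M^2+\tfrac14\gamma+2\log(1/\delta)+\tfrac34\gamma\le\alpha^2 .
\]
Lemma \ref{lem:opt} then shows that pull $t$ is admissible too. By induction, on $\mathcal E$ both conclusions of Lemma \ref{lem:opt} hold in every round, and $H_T\le\gamma$.

We also have a crude bound that holds for every outcome. Means are nonnegative and optimal arms are admissible, so $r_t\le\mu^*_{c_t}\le ML$. Bernoulli's inequality gives $TL^2/\lambda\le e^\gamma-1\le\gamma e^\gamma$. Hence
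\begin{equation}\label{eq:crude}
R_T\le TML\le\sqrt\lambda M\sqrt{T\gamma e^\gamma}\le e^{\gamma/2}B .
\end{equation}
If $\gamma\le1$, this proves the theorem. If $\gamma>1$, then $r_t\le1<\alpha$, and on $\mathcal E$ Cauchy--Schwarz gives
\[
R_T^2\le T\sum_{t=1}^Tr_t^2\le5\alpha^2TH_T\le5B^2 .
\]
Using \eqref{eq:crude} outside $\mathcal E$, we conclude that
\[
\E[R_T]\le\sqrt5\,B+p\,e^{\gamma/2}B\le\big(\sqrt5+e^{-1}\big)B\le\sqrt8\,B.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:sg}}\label{app:sg}

An unbounded reward has no midpoint, so we compare with the current estimate. Take $\bv=\hat\bt_{t-1}-\bt$ in \eqref{eq:step}. Then $z$ is $\F_{t-1}$-measurable and $\bs_t-A_t\bv=(\eta_t-z)\x_t$, so
\[
V_t-V_{t-1}\le\eta_t^2-(1-h_t)(\eta_t-z)^2 .
\]
We now use the scalar case of the Gaussian identity behind the method of mixtures. Given $\F_{t-1}$, let $g$ be normal with mean $z$ and variance $h_t/(1-h_t)$, independent of $\eta_t$. Then
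\[
\E_g\,e^{\eta_tg-g^2/2}
=e^{\eta_t^2/2}\,\E_g\,e^{-(\eta_t-g)^2/2}
=\sqrt{1-h_t}\;e^{[\eta_t^2-(1-h_t)(\eta_t-z)^2]/2}
\ge\sqrt{1-h_t}\;e^{(V_t-V_{t-1})/2}.
\]
By Tonelli's theorem and the noise assumption, the left side has conditional mean at most one. By \eqref{eq:det}, the process $e^{(V_t-V_0)/2}\det(A_t/\lambda)^{-1/2}$ is therefore a nonnegative supermartingale starting at one. Ville's inequality shows that, with probability at least $1-\delta$,
\[
V_t\le\lambda M^2+2\log(1/\delta)+\log\det(A_t/\lambda)\qquad\text{for all }0\le t\le T .
\]

Work on this event. If the first $t-1$ pulls are admissible, then \eqref{eq:width} gives $V_{t-1}\le\alpha_t^2$. Lemma \ref{lem:opt}, whose proof applies to any width, shows that pull $t$ is admissible. It also gives $r_t^2\le(4\alpha_t^2+r_t^2)h_t\le8\alpha^2h_t$, where we used the gap condition. By induction this holds in every round, and Lemma \ref{lem:lev} yields $R_T^2\le8\alpha^2TH_T\le8\alpha^2T\gamma$. \qed

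\section{Remarks on the Original Statements}\label{app:scope}

Both examples below have one context, $d=\lambda=M=\bt=1$ and $\delta=1/2$. In particular, $\alpha>2$.

\medskip
\noindent\textbf{One Matrix per Arm.} With $K$ arms, the variant that keeps separate statistics for each arm is rule \eqref{eq:index} in $\mathbb{R}^{Kd}$, with the features of arm $a$ placed in block $a$. Theorems \ref{thm:main} and \ref{thm:sg} therefore apply to it with $(d,M)$ replaced by $(Kd,\sqrt K M)$ throughout, even if each arm has its own coefficient of norm at most $M$.

Some dependence on $K$ is unavoidable for this variant. Take one arm with feature and causal bound both $3/4$, and $T$ arms with feature $1/2$ and causal bound $1$. In every round some unplayed suboptimal arm has index $1$, so the optimal arm is never pulled. Thus $R_T=T/4$, whereas \eqref{eq:target} is $O(\sqrt T\log T)$. The bound \eqref{eq:target} must be read with the shared matrix used in its original proof.

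\medskip
\noindent\textbf{Comparison with LinUCB.} Theorem 6 of \citet{HW} asserts that LinUCB-PCB has lower regret than LinUCB whenever some arm is inadmissible. The argument given for it is that inadmissible arms are never pulled, which Theorem \ref{thm:main} establishes with high probability. This improves the upper bound through $L$, but it does not order the actual regrets. Take $T=1$, features $3/4,1/2,1/4$ and causal bounds $3/4,1,1/4$, so that the third arm is inadmissible. LinUCB pulls the first arm and has regret $0$, while LinUCB-PCB pulls the second and has regret $1/4$.

\end{document}
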